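# Relation based recovery of sparse matrices on unknown varieties, up to a bounded number of columns

Claude

*Autonomous unpublished manuscript*

*Abstract:* **We study a matrix with $k$-sparse columns, each seen only through its own $m$ linear measurements, as are the frames in dynamic MRI. Methods that rely on a rank $r$ model need $m\ge r$, although a cardiac series is driven by only one or two phases. We assume instead that the frames lie on an unknown algebraic variety of dimension $d$ and degree $\delta$. Data and arithmetic are exact, and we design the measurements. One fixed design with $m=2d+1$ recovers every such series, apart from a number of frames that does not grow with its length. If $m\le 2d<k$, every design can lose all frames. For $m\ge16(d+1)^2/\epsilon^2$, a second design loses only $O_{d,\epsilon}(\delta^{1+\epsilon}k/m)$ frames, which is optimal up to a factor $O_{d,\epsilon}(\delta^\epsilon)$ when $m<k$ and $\delta\ge2$. Frames are decoded on arrival, in polynomially many operations for fixed $d$ and $\epsilon$. For rank $r$ matrices with $k$-sparse columns and $m\ge3r-1$, a third design loses at most $8rk/(m-3r+2)$ frames. These bounds need no common measurements and no spark, incoherence or genericity condition on the matrix.**

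## I. Introduction

A dynamic MRI series is a matrix $\mathbf X\in\mathbb C^{n\times N}$ whose columns $\mathbf x_i$ are the frames. Each measurement involves a single frame, so the number $m$ of measurements per frame sets the temporal resolution. The usual priors are that $\mathbf X$ has rank $r$ and is jointly $k$-sparse in some basis. They cannot bring $m$ below $r$, because a frame has $r$ free coefficients even when the subspace is known. Yet the frames of a free breathing cardiac series are essentially functions of a cardiac and a respiratory phase. The rank counts the harmonics of this motion, and can be much larger than the number of unknowns per frame.

Biswas et al. [1]–[3] measure all frames with a common matrix $\boldsymbol\Phi$, learn the row space from it, and then use variable measurements. Their count is $(2k-r+N)r$ in total, which tends to $r$ per frame. It applies to a fixed $\mathbf X$ of spark $r+1$ and almost every $\boldsymbol\Phi$. For a guarantee over all matrices, their first step needs $k$ common rows. Later column-wise algorithms such as [4] also treat a fixed matrix, and assume incoherence. The explicit scheme of [5] covers every low rank matrix, but its measurements mix columns. Kelner et al. [6] avoid incoherence in matrix completion by giving up a few rows and columns of a fixed matrix.

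Manifold models are used for dynamic MRI in [7]. Ongie et al. [8], [9] place the columns on a variety and complete a lifted matrix of monomials, with uniqueness conditions for generic data. Tachella et al. [10] identify a low dimensional signal set from its complete images under several operators. For a *known* variety of dimension $d$, it is classical that $2d+1$ generic measurements are injective [11]. We know of no earlier efficient method with a finite sample, worst case guarantee when the variety is unknown.

We show that $2d+1$ is also the threshold for an unknown variety (Theorems 1 and 5). The price of not knowing it is a bounded number of lost frames, which we determine up to small factors (Theorems 2 and 5). We keep the two step outline of [1]. The first step learns a single polynomial relation among the measurements of a frame, by solving a linear system. The second step solves this relation for the frame. A linear version gives an order optimal worst case guarantee for the low rank model of [1] when $4r\le m<k$ (Theorem 4).

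Several tools come from coding theory. Interpolating a relation and solving it is due to Ar, Lipton, Rubinfeld and Sudan [12], [13], whose setting is essentially our case $d=0$. Differential relations are used in [14], [15], and the recursion in Lemma 2 follows Kopparty [15]. Lemma 4 is the Wronskian argument of Guruswami and Kopparty [16]. Counting parameters to make a few tests valid for a whole family goes back to Heintz and Schnorr [17]. In list decoding, each message is seen at many points. Here all frames may differ, each is seen at a few points, and the series may be chosen after the design.

As with the theorems of [1], our results concern exact data. We count arithmetic operations and zero tests over $\mathbb C$, and make no claim about stability under noise.

## II. Proposed Approach

Let $R_t$ be the rank of the *lifted matrix*, whose $i^{\rm th}$ column lists all monomials of degree at most $t$ in the entries of $\mathbf x_i$. For integers $d\ge0$ and $\delta\ge1$, we say that $\mathbf X$ has *type* $(d,\delta)$ if

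$$R_t\le\delta\binom{t+d}{d}\qquad\text{for all }t\ge1.\tag{1}$$

Chardin [18] proved that, on an irreducible variety of dimension $d$ and degree $\delta$, the polynomials of degree at most $t$ span at most $\delta\binom{t+d}{d}$ dimensions. Hence (1) holds whenever the frames lie on a union of varieties of dimension at most $d$ and total degree at most $\delta$. Only (1) is used below.

Every frame is assumed $k$-sparse, with $1\le k\le n$. The supports need not agree. The decoder knows $d,\delta,k$, but not the variety or the supports. It *loses* frame $i$ if its output differs from $\mathbf x_i$, and it need not know which frames are lost. It is *causal* if that output uses only the data of frames $1,\dots,i$.

We attach to $\mathbf x_i$ a polynomial $f_i$ of degree less than $K=\min(2k,n)$. If $K=n$, its coefficients are the entries of $\mathbf x_i$. Otherwise they are the first $2k$ discrete Fourier coefficients of $\mathbf x_i$. These determine a $k$-sparse vector in polynomially many operations by Prony's method [19, Thm. 2.15]. It therefore suffices to recover $f_i$.

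Frame $i$ receives its own *nodes* $\alpha_{i1},\dots,\alpha_{ic}\in\mathbb C$. The *sample design* measures

$$\mathbf y_i=\big[f_i(\alpha_{il})\big]_{1\le l\le c},\tag{2}$$

and the *derivative design* of order $s$ measures

$$\mathbf y_i=\big[f_i^{(u)}(\alpha_{il})\big]_{1\le l\le c,\ 0\le u\le s}.\tag{3}$$

Both have the form $\mathbf y_i=\mathbf A_i\mathbf x_i$. When $K=n$ and the nodes lie on the unit circle, (2) consists of Fourier samples of the frame, and (3) amounts to Fourier samples with polynomial weights. When $K<n$, the rows of $\mathbf A_i$ are combinations of $2k$ Fourier rows.

In Sections II-A and II-B, the nodes of all frames together are algebraically independent over $\mathbb Q$. Independent uniform points of the unit circle have this property almost surely. By the Lindemann–Weierstrass theorem, so do the explicit nodes $e^{\mathrm j\sqrt p}$ for distinct primes $p$, where $\mathrm j^2=-1$.

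Below, $\mathbb K$ denotes a countable subfield of $\mathbb C$. The transcendence degree ${\rm td}(S/\mathbb K)$ is the largest number of elements of $S$ that are algebraically independent over $\mathbb K$. In this notation a polynomial stands for its set of coefficients. We use the standard facts

$${\rm td}(S\cup T/\mathbb K)={\rm td}(T/\mathbb K)+{\rm td}(S/\mathbb K(T))\le{\rm td}(T/\mathbb K)+{\rm td}(S/\mathbb K).$$

### A. Recovery of a polynomial relation

Fix integers $s\ge0$, $t\ge1$ and $c\ge2s+1$ such that

$$R_t\le B/2,\qquad B=\binom{t+s+1}{s+1}.\tag{4}$$

Here $B$ is the number of monomials of degree at most $t$ in $s+1$ variables. We treat both designs together, using a tuple $\mathbf z$ of $q$ position variables:

- For (2), put $q=s+1$ and $\pi f(\mathbf z)=(f(z_0),\dots,f(z_s))$.
- For (3), put $q=1$ and $\pi f(z)=(f(z),f'(z),\dots,f^{(s)}(z))$.

A *relation* is a polynomial $F(\mathbf z,Y_0,\dots,Y_s)$ of total degree at most $t$ in the $Y$ variables and of degree less than $D=2qtK$ in each position variable. Relations form a vector space of dimension

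$$M=B\,(2qtK)^q.\tag{5}$$

Write $F[f](\mathbf z)=F(\mathbf z,\pi f(\mathbf z))$. We say that $F$ *annihilates* $f$ if $F[f]$ is the zero polynomial.

Each set of $q$ nodes of frame $i$, listed in order as $\boldsymbol\alpha$, gives a *test*

$$F[f_i](\boldsymbol\alpha)=0.\tag{6}$$

This is a linear equation in $F$. Its coefficients are monomials in the $q+s+1$ known numbers $\boldsymbol\alpha$ and $\pi f_i(\boldsymbol\alpha)$. Let $\mathcal F_i$ be the space of relations that pass all tests of frames $1,\dots,i$. The first step returns the first vector $F_i$ of the reduced echelon basis of $\mathcal F_i$.

The next lemma says that all the relations ever returned depend on a bounded number of parameters.

**Lemma 1.** *Assume (4). Every $\mathcal F_i$ is nonzero. Moreover, there is a field $\mathbb K$ with ${\rm td}(\mathbb K/\mathbb Q)\le(2s+3)M$ such that, for all $i$, the coefficients of $F_i$ lie in $\mathbb K$ and ${\rm td}(f_i/\mathbb K)\le s$.*

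*Proof.* Choose a set $J$ of $R_t$ frames whose lifted columns span all lifted columns. Since $f_i$ is linear in $\mathbf x_i$, there are complex numbers $\lambda_{ib}$ with

$$p(f_i)=\sum_{b\in J}\lambda_{ib}\,p(f_b)\tag{7}$$

for every polynomial $p$ of degree at most $t$ in the $K$ coefficients.

Each coefficient of $F[f]$ is such a polynomial in $f$. So a relation that annihilates $f_b$ for all $b\in J$ annihilates every frame. Since $F[f]$ has degree less than $D+tK$ in each variable, this requires at most

$$R_t(D+tK)^q\le\frac B2D^q\Big(1+\frac1{2q}\Big)^q<M$$

homogeneous linear conditions. A nonzero solution exists, and it lies in every $\mathcal F_i$.

Now impose the tests one at a time, frame by frame. Call a test *pivotal* if it lowers the dimension of the current solution space. There are fewer than $M$ pivotal tests. Let $\mathbb K$ be generated by the coefficients of the $f_b$ with $b\in J$, and by the at most $2s+2$ numbers that define each pivotal test. Then

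$${\rm td}(\mathbb K/\mathbb Q)\le R_tK+(2s+2)M\le(2s+3)M.$$

Each $\mathcal F_i$ is cut out by pivotal tests alone, so its reduced echelon basis has entries in $\mathbb K$.

Finally, by (7), all monomials of degree at most $t$ in the coefficients of $f_i$ lie in the $\mathbb K$-span of the $R_t$ numbers $\lambda_{ib}$. If $s+1$ of the coefficients were algebraically independent over $\mathbb K$, then $B>R_t$ of these monomials would be linearly independent over $\mathbb K$. Hence ${\rm td}(f_i/\mathbb K)\le s$. ∎

### B. Relation aware recovery of $\mathbf X$

Given a relation $F\ne0$, put $G_0=F$. As long as $G_a$ involves some $Y$ variable, let $Y_h$ be the one of largest index and put $G_{a+1}=\partial G_a/\partial Y_h$. After at most $t$ steps, this chain ends in a nonzero polynomial in $\mathbf z$ alone.

**Lemma 2.** *Let $F\neq0$ have coefficients in $\mathbb K$ and annihilate a polynomial $g$ of degree less than $K$. Then there is an index $a$ with $G_a[g]=0$ and $G_{a+1}[g]\ne0$. At any point $\boldsymbol\alpha$ with $G_{a+1}[g](\boldsymbol\alpha)\ne0$, the recursion (8) below computes $g$ from $\boldsymbol\alpha$ and $\pi g(\boldsymbol\alpha)$. Furthermore, ${\rm td}(g/\mathbb K)\le s$.*

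*Proof.* The first member of the chain annihilates $g$ and the last does not, which gives $a$. Let $Y_h$ be the variable differentiated at step $a$. Differentiate the identity $G_a[g]=0$ a total of $u\ge1$ times, in $z_h$ for design (2) and in $z$ for design (3). The chain rule gives, respectively,

$$G_{a+1}[g]\;g^{(u)}(z_h)=H_u,\qquad G_{a+1}[g]\;g^{(h+u)}(z)=H_u.\tag{8}$$

In each case $H_u$ is a polynomial over $\mathbb K$ that depends only on $G_a$ and $u$. Its arguments are $\mathbf z$, $\pi g(\mathbf z)$, and the derivatives of $g$ at the same point that are of lower order than the one displayed.

Evaluating at $\boldsymbol\alpha$ for $u=1,2,\dots$ yields all derivatives of $g$ at one point. Taylor's formula then gives $g$. Only field operations are used, so the coefficients of $g$ lie in $\mathbb K(\boldsymbol\alpha,\pi g(\boldsymbol\alpha))$.

For the last claim, choose the entries of $\boldsymbol\alpha$ algebraically independent over $\mathbb K(g)$. Then $G_{a+1}[g](\boldsymbol\alpha)\ne0$, and hence

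$$q+{\rm td}(g/\mathbb K)={\rm td}(\boldsymbol\alpha,g\,/\,\mathbb K)\le{\rm td}(\boldsymbol\alpha,\pi g(\boldsymbol\alpha)\,/\,\mathbb K)\le q+s.$$

The last inequality holds because these $q+s+1$ numbers satisfy the nonzero polynomial $G_a$. ∎

The second step is as follows. Form the chain of the current relation $F$. For each test point $\boldsymbol\alpha$ of frame $i$, and each $a$ with $G_{a+1}(\boldsymbol\alpha,\pi f_i(\boldsymbol\alpha))\ne0$, run (8) from the measured values. This gives a candidate $g$ of degree less than $K$. *Accept* $g$ if $F[g]=0$ and $g(\alpha_{il})=f_i(\alpha_{il})$ for all $l$. Output any accepted candidate.

**Lemma 3.** *Let $F\ne0$ have coefficients in $\mathbb K$ and pass the tests of frame $i$. Suppose that ${\rm td}(f_i/\mathbb K)\le s$ and*

$${\rm td}(\alpha_{i1},\dots,\alpha_{ic}\,/\,\mathbb K)\ge2s+1.\tag{9}$$

*Then $f_i$ is accepted, and no other polynomial is.*

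*Proof.* Over $\mathbb K(f_i)$, the nodes of frame $i$ have transcendence degree at least $s+1\ge q$. So the entries of some test point $\boldsymbol\alpha$ are algebraically independent over $\mathbb K(f_i)$. The polynomial $F[f_i]$ has coefficients in that field and vanishes at $\boldsymbol\alpha$. Therefore $F[f_i]=0$.

Take $a$ from Lemma 2 with $g=f_i$. The nonzero polynomial $G_{a+1}[f_i]$ also has coefficients in $\mathbb K(f_i)$, so it does not vanish at $\boldsymbol\alpha$. The candidate for $(\boldsymbol\alpha,a)$ is thus $f_i$, and it is accepted.

Let $g$ be any accepted candidate. By Lemma 2, ${\rm td}(f_i,g\,/\,\mathbb K)\le2s$. By (9), some node $\alpha_{il}$ is transcendental over $\mathbb K(f_i,g)$. It is a root of $f_i-g$, so $g=f_i$. ∎

**Proposition 1.** *With either design and $c\ge2s+1$, the two steps lose at most*

$$\frac{(2s+3)M}{c-2s}\tag{10}$$

*frames of any matrix with $k$-sparse columns that satisfies (4).*

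*Proof.* Take $\mathbb K$ from Lemma 1. By Lemma 3, a frame can be lost only if (9) fails. Suppose (9) fails for $\ell$ frames. Their $\ell c$ nodes are algebraically independent over $\mathbb Q$, so

$$\ell c\le{\rm td}(\mathbb K/\mathbb Q)+2s\ell\le(2s+3)M+2s\ell.$$

This gives (10). ∎

We now choose $s$ and $t$. The constants $C_d$ and $C_{d,\epsilon}$ depend only on their subscripts.

**Theorem 1.** *Use the sample design with $m=2d+1$ measurements per frame and algebraically independent nodes. For every $N$ and every $\mathbf X$ of type $(d,\delta)$ with $k$-sparse columns, a causal decoder loses at most $C_d(\delta^2k)^{d+1}$ frames. For fixed $d$, its cost per frame is polynomial in $n$ and $\delta$.*

*Proof.* Take $s=d$, $c=2d+1$ and $t=2(d+1)\delta$. Then

$$B=\frac{t+d+1}{d+1}\binom{t+d}{d}\ge2\delta\binom{t+d}{d},$$

so (4) holds. Also $B\le(t+1)^{d+1}$, $q=d+1$ and $K\le2k$. By (5), $M=O_d\big((\delta^2k)^{d+1}\big)$. Apply Proposition 1. The cost is bounded in Section III. ∎

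**Theorem 2.** *In each case below, there is a derivative design with at most $m$ measurements per frame, and a causal decoder, with the stated loss. The bound holds for any algebraically independent nodes, every $N$, and every $\mathbf X$ of type $(d,\delta)$ with $k$-sparse columns.*

*(a) If $0<\epsilon\le1$ and $m\ge16(d+1)^2/\epsilon^2$, at most $C_{d,\epsilon}\,\delta^{1+\epsilon}k/m$ frames are lost.*

*(b) If $m\ge C_d\log^2(2\delta)$, at most $C_d\,\delta k\log^{d+3}(2\delta)/m$ frames are lost.*

*For fixed $d$ and $\epsilon$, the cost per frame is polynomial in $n$, $m$ and $\delta$.*

*Proof.* Suppose $m\ge4(s+1)^2$ and take $c=\lfloor m/(s+1)\rfloor$. Then $c-2s\ge m/(2s+2)$ and $M=2BtK$. Under (4), the loss (10) is at most

$$4(s+1)(2s+3)\,BtK/m.\tag{11}$$

(a) Put $u=\lceil(d+1)/\epsilon\rceil$, $s+1=d+u$ and $t=\lceil(s+1)(2\delta)^{1/u}\rceil$. Then $s+1\le2(d+1)/\epsilon$, so $m\ge4(s+1)^2$. Moreover,

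$$B=\binom{t+d}{d}\prod_{l=1}^{u}\frac{t+d+l}{d+l}\ge\binom{t+d}{d}\Big(\frac t{s+1}\Big)^u\ge2\delta\binom{t+d}{d},$$

which gives (4). Finally, $Bt\le(t+1)^{d+u+1}=O_{d,\epsilon}(\delta^{1+(d+1)/u})$, and $(d+1)/u\le\epsilon$.

(b) Let $t=s+1$ be the least positive integer with $\binom{2t}{t}\ge2\delta\binom{t+d}{d}$. Then (4) holds, and $t=O_d(\log2\delta)$ because $\binom{2t}{t}\ge2^t$. The defining inequality fails at $t-1$, so

$$B=\binom{2t}{t}\le4\binom{2t-2}{t-1}\le8\delta\binom{t+d}{d}.$$

Thus (11) is $O_d(\delta t^{d+3}k/m)$. The cost is again bounded in Section III. ∎

Theorems 1 and 2 allow the series to depend on the design. For a series fixed in advance, a second pass can repair the lost frames.

**Theorem 3.** *In the setting of Theorem 2, let $t$ be the degree chosen in its proof and $\ell$ its bound on the loss. Fix an $\mathbf X$ as in that theorem for which deleting any $\ell$ or fewer columns does not lower $R_t$. Draw the nodes independently and uniformly from the unit circle. Almost surely, the second step with the final relation $F_N$ recovers all $N$ frames.*

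*Proof.* Let $\mathbb K_0$ be generated by the coefficients of all the $f_i$. Almost surely, the nodes are algebraically independent over $\mathbb K_0$.

Just before a test of frame $i$, the current space has a basis over the field generated by $\mathbb K_0$ and the earlier nodes. The new node is transcendental over that field. So if the test is not pivotal, the whole current space annihilates $f_i$, and hence so does $\mathcal F_N$.

At most $M/c\le\ell$ frames have only pivotal tests. By assumption, the lifted columns of the other frames span all lifted columns. As in (7), $\mathcal F_N$ therefore annihilates every frame. It is thus exactly the space of relations that annihilate all frames, and that space is defined over $\mathbb K_0$. Hence $F_N$ has coefficients in $\mathbb K_0$, and Lemma 3 applies to every frame with $\mathbb K=\mathbb K_0$. ∎

### C. Recovery of low rank matrices

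A matrix of rank $r$ has type $(r,1)$, but the bounds in Theorems 1 and 2 grow quickly with the dimension. Linear relations avoid this growth. They need only one node $\alpha_i$ per frame, and any distinct nodes will do. We measure

$$\mathbf y_i=\big[f_i(\alpha_i),f_i'(\alpha_i),\dots,f_i^{(m-1)}(\alpha_i)\big].\tag{12}$$

**Lemma 4** (cf. [16])**.** *Let $V$ be a $v$-dimensional space of polynomials of degree at most $\Delta$, and let $\mu\ge v$. There are at most $v\Delta/(\mu-v+1)$ points at which some nonzero member of $V$ vanishes to order at least $\mu$.*

*Proof.* We may assume $v\ge1$. The Wronskian of a basis of $V$ is nonzero and has degree at most $v\Delta$. A change of basis multiplies it by a constant. If a basis element vanishes to order $\mu$ at $\alpha$, its column is divisible by $(z-\alpha)^{\mu-v+1}$, and so is the Wronskian. ∎

Consider the operators $L=\sum_{u=0}^{2r-1}a_u(z)\,(d/dz)^u$ with $\deg a_u<K$. Let $\mathcal L_i$ consist of those for which $Lf_b$ vanishes to order at least $m-2r+1$ at $\alpha_b$ for every $b\le i$. These are linear conditions on $L$, determined by (12). Let $W_i$ be the space of polynomials of degree less than $K$ that are annihilated by all of $\mathcal L_i$. The decoder outputs any member of $W_i$ that matches $\mathbf y_i$, or zero if there is none.

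**Theorem 4.** *Use (12) with distinct nodes and $m\ge3r-1$. For every $N$ and every $\mathbf X$ of rank at most $r$ with $k$-sparse columns, this causal decoder loses at most*

$$\frac{4rK}{m-3r+2}\le\frac{8rk}{m-3r+2}$$

*frames. Its cost per frame is polynomial in $n$, $m$ and $r$.*

*Proof.* Let $W$ be the span of the $f_i$. The operators have $2rK$ coefficients, and annihilating $W$ imposes at most $r(2K-1)$ conditions. So some $L_0\ne0$ annihilates $W$, and it lies in every $\mathcal L_i$. Its polynomial solutions of degree less than $K$ form a space $W^+$ of dimension at most $2r-1$, which contains every $W_i$.

Frame $i$ can be lost in two ways. In the first, $f_i\in W_i$ but another member of $W_i$ has the same data. Then a nonzero member of $W^+$ vanishes to order $m$ at $\alpha_i$. By Lemma 4, this happens for at most $2rK/(m-2r+2)$ frames.

In the second, $f_i\notin W_i$. Put $V_b=W\cap W_b$ for $b\le N$, and $V_{N+1}=W$. These spaces increase with $b$. Assign such a frame to the first index $\tau$ with $f_i\in V_\tau$, so that $\tau>i$.

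Fix $\tau$. Each frame assigned to $\tau$ is annihilated only by a proper subspace of $\mathcal L_{\tau-1}$. Finitely many proper subspaces do not cover a complex vector space. Hence one $L\in\mathcal L_{\tau-1}$ has $Lf_i\ne0$ for all these frames.

The space $LV_\tau$ has dimension at most $v_\tau=\dim V_\tau-\dim V_{\tau-1}\le r$, and its members have degree less than $2K$. It contains each of these $Lf_i$, which vanishes to order $m-2r+1$ at $\alpha_i$. By Lemma 4, at most $2v_\tau K/(m-3r+2)$ frames are assigned to $\tau$. Since $\sum_\tau v_\tau\le r$, adding the two counts gives the bound. Apart from Prony's method, the decoder only solves linear systems of polynomial size. ∎

### D. Effect of sampling pattern

It was observed in [1] that a periodic pattern can fail on a periodic series. On nonlinear models, every pattern that merely slides from frame to frame has this weakness.

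Take (2) with $K=n>m$ and $\alpha_{il}=\beta_i\gamma_l$. This includes advancing all frequencies by a constant increment. The polynomials

$$f_i(z)=\prod_{l=1}^m(z-\beta_i\gamma_l)$$

are nonzero and produce zero data. Their coefficients have degree at most $m$ in $\beta_i$, so $R_t\le mt+1$ and the series has type $(1,m)$. It differs from the zero series in every frame and cannot be told apart from it. Distinct nodes therefore do not suffice in Theorem 1, although they do in Theorem 4.

Transcendental numbers are not essential either. Fix $N$ and the parameters. The decoder is a finite tree of field operations and zero tests. By Chevalley's theorem, the node choices for which Proposition 1 fails form a constructible set. That set contains no algebraically independent point, so it lies in a hypersurface. Hence suitable rational nodes exist, although we give no bound on their size.

### E. Measurements required

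The following bounds hold for all designs, and for decoders that are neither causal nor efficient.

**Theorem 5.** *Let $\mathbf A_1,\dots,\mathbf A_N$ have at most $m$ rows each, and fix any deterministic decoder.*

*(a) If $m\le2d<k$, it loses all $N$ frames of some jointly $k$-sparse matrix of type $(d,2)$.*

*(b) If $1\le m<k$, it loses at least $\min\{N,(\delta-1)\lfloor(k-1)/m\rfloor\}$ frames of some jointly $k$-sparse matrix of rank at most $\delta-1$ with at most $\delta$ distinct columns. Such a matrix has type $(d,\delta)$ for every $d$.*

*Proof.* Restrict all vectors to the first $k$ coordinates.

(a) Each $\mathbf A_i$ has rank at most $2d$. So a generic $2d$-dimensional subspace $E\subset\mathbb C^k$ satisfies $\mathbf A_iE=\mathbf A_i\mathbb C^k$ for all $i$. Write $E=E_0\oplus E_1$ with both parts of dimension $d$, and take $\mathbf v\notin E$.

For each $i$ there are $\mathbf e_0\in E_0$ and $\mathbf e_1\in E_1$ with $\mathbf A_i\mathbf v=\mathbf A_i(\mathbf e_0-\mathbf e_1)$. The distinct vectors $\mathbf e_0$ and $\mathbf v+\mathbf e_1$ then have the same measurements. Give the decoder these data, and let $\mathbf x_i$ be one of the two vectors that differs from its output. All frames lie on two affine $d$-planes, so (1) holds with $\delta=2$.

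(b) Form up to $\delta-1$ disjoint groups of at most $\lfloor(k-1)/m\rfloor$ frames, covering as many frames as possible. Each group has fewer than $k$ rows in total, so its matrices have a common nonzero null vector. In each group, choose every frame to be zero or that vector, so that it differs from the decoder's output on zero data. Set all other frames to zero. ∎

Part (a) shows that $2d+1$ in Theorem 1 is the exact threshold when $k>2d$ and $\delta\ge2$.

For $m<k$ we have $\lfloor(k-1)/m\rfloor\ge k/(2m)$. So for long series, fixed $d$ and $\delta\ge2$, the losses in Theorem 2 are optimal up to factors $O(\delta^\epsilon)$ and $O(\log^{d+3}2\delta)$. Taking $\delta=r+1$ shows that Theorem 4 is optimal up to an absolute constant for $4r\le m<k$. In particular, some loss of frames is unavoidable in a worst case guarantee with $m<k$.

## III. Algorithm

The decoder of Theorems 1 and 2 stores the reduced echelon basis of the current space of relations. When frame $i$ arrives, it does the following.

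1. Impose the $\binom cq$ tests (6) by Gaussian elimination, and take the first basis vector $F_i$.
2. Form the chain $G_0=F_i,G_1,\dots$.
3. Run (8) for each test point and each index $a$ at which $G_{a+1}$ does not vanish.
4. Take the first accepted candidate and convert it to a frame, by Prony's method if $K<n$. Output zero if this fails.

Step 1 is linear algebra in dimension $M$. Step 3 produces at most $t\binom cq$ candidates.

The polynomials $H_u$ in (8) need not be expanded. Substitute into $G_a$ the Taylor polynomial found so far, with the unknown derivative set to zero. In the sample design, hold the positions other than $z_h$ and their measured values fixed. The Taylor coefficient of order $u$ of the result is $-H_u/u!$. A candidate thus costs at most $K$ substitutions of truncated series into a polynomial with at most $M$ terms.

The acceptance check expands $F_i[g]$, which has at most $(D+tK)^q\le2M$ coefficients. Since $s,t,K\le M$, the cost per frame is polynomial in $n$, $M$ and $\binom cq$. This proves the cost claims in Theorems 1 and 2. Neither this cost nor the number of stored values depends on $N$.

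## IV. Application to periodic motion

We evaluate the bounds on an idealized free breathing series; no experiments are reported. Let

$$\mathbf x_i=\sum_{\boldsymbol\nu\in\{-h,\dots,h\}^d}\mathbf p_{\boldsymbol\nu}\,e^{\mathrm j\,\boldsymbol\nu\cdot\boldsymbol\theta_i}.\tag{13}$$

The unknown images $\mathbf p_{\boldsymbol\nu}$ share a support of size $k$. The unknown phases $\boldsymbol\theta_i\in\mathbb R^d$ are arbitrary, so the rhythm may be irregular. One heartbeat phase gives $d=1$, and breathing adds a second. The rank is at most $r=(2h+1)^d$, with equality in general when $k,N\ge r$.

A polynomial of degree at most $t$ in $\mathbf x_i$ is a trigonometric polynomial in $\boldsymbol\theta_i$ with frequencies in $\{-th,\dots,th\}^d$. Hence

$$R_t\le(2th+1)^d\le rt^d\le d!\,r\binom{t+d}{d},$$

and the series has type $(d,d!\,r)$.

By Theorem 1, three measurements per frame for $d=1$, or five for $d=2$, recover all but a bounded number of frames, whatever the rank. By Theorem 2, for $0<\eta<1$, a total of

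$$O_{d,\epsilon}\big(N+r^{1+\epsilon}k/\eta\big)$$

measurements recovers all but $\eta N$ frames of every series (13). The term $rN$ in the count of [1] has been replaced by $O(N)$.

Any $r$ vectors can be interpolated by (13) on a uniform grid of phases. So Theorem 5(b) shows that a total of $(r-1)k/(2\eta)$ is necessary when $m<k$.

For $d=1$ and phases that are distinct modulo $2\pi$, any $2th+1$ lifted columns span all the others. This holds because a nonzero trigonometric polynomial of degree $th$ has at most $2th$ zeros. Theorem 3 then applies once $N\ge\ell+2th+1$. Consequently, when $N\ge C_\epsilon r^{1+\epsilon}$, *all* frames of a fixed such series are recovered almost surely from $O_\epsilon(N+r^{1+\epsilon}k)$ measurements. The constants are large, so these comparisons with [1] are asymptotic.

## V. Conclusion

With exact data and designed measurements, the number of measurements needed per frame is governed by the dimension of the set of frames rather than by the rank. For an unknown variety of dimension $d$, a total of $2d+1$ per frame suffices, and fewer do not when $k>2d$ and $\delta\ge2$. Not knowing the variety costs a bounded number of frames. With somewhat more measurements per frame, this number is close to the unavoidable $\delta k/m$.

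Three questions remain open. They are stability under noise, the use of sparsity with plain Fourier samples, and whether an efficient decoder can achieve a near optimal loss at exactly $2d+1$ measurements per frame.
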